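# Low-Rank Matrix Completion from the Largest Entries by Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $n\times n$ matrix of rank $r$ when the value of an entry decides whether it is revealed. Examples are ReLU sampling, which reveals the positive entries, and sampling of only the largest entries. The classical theory requires a mask that is independent of the matrix, and the known guarantees for ReLU sampling are local and limited to small rank. We prove that nuclear norm minimization recovers a matrix with independent sub-Gaussian factors exactly from its $nr\,\mathrm{polylog}(n)$ largest entries, provided that its stable rank is at least $r^{\Omega(1)}$ and at least polylogarithmic in $n$. This number is optimal up to the logarithmic factor and does not depend on the condition number. The guarantee extends to any mask that contains sufficiently many randomly retained entries from a short window of values, and it is stable under arbitrary noise. For ReLU sampling with Gaussian factors, we obtain polynomial-time recovery at every rank from $2$ to $n/\mathrm{polylog}(n)$.

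**Index Terms:** matrix completion, ReLU sampling, missing not at random, convex programming, sample complexity.

## I. Introduction

We consider the recovery of a matrix

$$M_\star=U\Sigma V^{\mathsf T},\qquad U,V\in\mathbb R^{n\times r},\qquad \Sigma=\mathrm{diag}(\sigma_1\ge\dots\ge\sigma_r>0),\tag{1}$$

from entries that are selected according to their values. The entries of $U$ and $V$ are independent, with mean zero, variance one, and sub-Gaussian norm at most $\kappa$. We denote the rows by $u_i$ and $v_j$. The matrix $\Sigma$ is deterministic and is scaled so that $\|\Sigma\|_F=1$, which gives each entry of $M_\star$ unit variance. We call $\rho=\sigma_1^{-2}\le r$ the *stable rank* of the model. Throughout, $n\ge3$.

Fix a level $t\in\mathbb R$ and a rate $q\in(0,1]$. Let $\xi_{ij}$ be Bernoulli$(q)$ variables, independent of each other and of the factors. We assume only that the set $\Omega$ of revealed positions satisfies

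$$\Omega\supseteq\Omega_0:=\Big\{(i,j):\ t<(M_\star)_{ij}<t+\tfrac1{\log n},\ \ \xi_{ij}=1\Big\}.\tag{2}$$

The rest of $\Omega$ may be chosen by an adversary. Observing the entrywise ReLU $\max(M_\star,0)$ corresponds to $t=0$ and $q=1$. Observing the largest entries corresponds to large $t$ and $q=1$. In both cases the mask is a deterministic function of the unknown matrix.

The closest earlier work is by Liu, Wang, Huang, Qu, and Balzano [1], who studied ReLU and threshold sampling of positive semidefinite matrices. For factors of small (logarithmic) rank, they proved that the factored least-squares objective is geodesically strongly convex near the ground truth. They found that randomly initialized gradient descent generally fails, and they proposed an initialization whose success is supported by experiments. This leaves open whether an efficient method has a global guarantee, how large the rank can be, and how few entries suffice.

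### A. Convex estimator

Let $P_\Omega$ set the entries outside $\Omega$ to zero. Given data $Y$ with $\|P_\Omega(Y-M_\star)\|_F\le\varepsilon$, we use the semidefinite program

$$\underset{M}{\text{minimize}}\ \ \|M\|_*\qquad\text{subject to}\qquad\|P_\Omega(M-Y)\|_F\le\varepsilon.\tag{3}$$

It requires no knowledge of $r$, $\Sigma$, $t$, or $q$, and it can be solved to any prescribed accuracy in polynomial time.

### B. Background and motivation

For a uniformly random mask and an incoherent matrix, (3) succeeds with $nr\,\mathrm{polylog}(n)$ entries [2]–[5] and is stable under noise [6]. In applications the mask often depends on the values. Users rate the items they like, sensors detect only strong signals, and a ReLU layer discards negative pre-activations.

Saul [7] proposed representing sparse nonnegative data as the ReLU of a low-rank matrix. Naik et al. [8] compared completion algorithms empirically under truncated sampling. Approximate recovery has been studied for monotone links [9], for ReLU models with random biases [10], and for value-dependent observation probabilities [11]. These results do not give exact recovery from a deterministically truncated matrix. Inverse propensity weighting does not apply either, because whole ranges of values have propensity zero.

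One can instead treat the mask as a fixed graph. Bhojanapalli and Jain [12] obtain exact recovery for regular masks whose second singular value is $O(1/r)$ times the first, which takes order $nr^2$ entries. A ReLU mask is correlated with $M_\star$, and for Gaussian factors its corresponding ratio is at least of order $r^{-1/2}$.

### C. Contributions

We prove that (3) has nearly the same sample complexity and noise stability under (2) as under uniform sampling. In particular, the $nr\,\mathrm{polylog}(n)$ largest entries suffice. For Gaussian ReLU sampling, we determine the range of recoverable ranks up to a polylogarithmic factor. To our knowledge, these are the first global exact-recovery guarantees for these models at nearly optimal rank and sample size.

The proof has three ingredients.

1. Signed weights on $\Omega_0$ cancel the low-order dependence between the mask and the factors. The underlying principle of polynomial extrapolation is familiar from higher-order kernels and truncated statistics [13].
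2. A version of Gross's golfing scheme [4] draws its independence from fresh rows and columns, since fresh independent entries are unavailable.
3. The polar factor of $M_\star$ is expanded into terms that each ignore one block of rows and columns.

## II. Recovery Guarantees for the Convex Estimator

Put $p=qe^{-t^2/2}$. In the range considered below, this is $q$ times the standard Gaussian measure of the window in (2), up to a logarithmic factor.

**Theorem 1.** *For every $\alpha\in(0,1]$ and $\kappa$ there is a constant $C_0$ with the following property. Suppose that*

$$\rho\ge\max\{r^\alpha,\log^{C_0}n\}\qquad\text{and}\qquad np\ge r\log^{C_0}n.\tag{4}$$

*Then, with probability at least $1-n^{-10}$, for all $\Omega\supseteq\Omega_0$, all $\varepsilon\ge0$, and all $Y$ with $\|P_\Omega(Y-M_\star)\|_F\le\varepsilon$, every solution $\widehat M$ of (3) satisfies*

$$\|\widehat M-M_\star\|_F\le\varepsilon\sqrt{n/p}\,\log^{C_0}n.$$

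*In particular, $M_\star$ is the unique solution when $\varepsilon=0$.*

No lower bound on $\sigma_r$ is required. The factor $\sqrt{n/p}$ is the one obtained in [6] for uniform sampling.

**Corollary 1.** *There is a constant $C_1=C_1(\alpha,\kappa)$ such that the following holds under the first condition in (4). If $\Omega$ consists of the positions of the $m$ largest entries of $M_\star$, where $nr\log^{C_1}n\le m\le n^2$, then (3) with $\varepsilon=0$ returns $M_\star$ with probability at least $1-2n^{-10}$.*

*Proof:* See Appendix E. ∎

For Gaussian ReLU sampling, we can also treat small ranks.

**Theorem 2.** *There are absolute constants $r_0,C_2$ with the following property. Let $U,V$ be standard Gaussian, let $\Sigma=r^{-1/2}I$, and let $2\le r\le n/\log^{C_2}n$. With probability at least $1-n^{-10}$, the matrix $M_\star$ can be recovered from $\max(M_\star,0)$ in polynomial time. For $r\ge r_0$, it is the unique solution of (3) with $\varepsilon=0$ and $\Omega$ the set of positive entries.*

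### A. Comparison with information-theoretic limits

Suppose that $V$ has full column rank and row $i$ has fewer than $r$ revealed entries. We can then move $u_i$ in a direction orthogonal to all the corresponding vectors $\Sigma v_j$. This changes $M_\star$ but no revealed entry, and a small move also preserves all strict inequalities on the entries. Hence $nr$ entries are necessary.

Rank one must be excluded from Theorem 2. Doubling every positive $u_i$ and halving every positive $v_j$ changes $M_\star$ without changing its ReLU.

Theorem 1 also needs a lower bound on $\rho$ that grows with $n$. Take Gaussian factors, $\Sigma=r^{-1/2}I$, $t=1$, and $r\le c\log n/\log\log n$. Then $\mathbb P(\|u_i\|\le1/\log n)\ge n^{-1/2}$, while $\max_j\|v_j\|=O(\sqrt{\log n})$ with probability tending to one. Thus $\Omega_0$ typically misses an entire row.

### B. Symmetric matrices

The results also give recovery in the symmetric model of [1]. Let $M=U\Sigma U^{\mathsf T}$ have size $3n\times3n$, and divide it into nine equal blocks. Each off-diagonal block follows (1), so it can be recovered under the hypotheses of either theorem. On that event, the three blocks of $U$ have full column rank. Hence $M_{11}=M_{12}M_{32}^\dagger M_{31}$, and the other diagonal blocks are obtained in the same way.

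### C. Comparison with earlier guarantees

| Result | Mask | Guarantee | Regime |
|---|---|---|---|
| [3]–[5] | independent of $M_\star$ | global, exact | $\tilde O(nr)$ entries |
| [12] | fixed expander | global, exact | order $nr^2$ entries |
| [1] | ReLU or threshold | local | logarithmic rank |
| Theorem 1 | value-dependent, as in (2) | global, exact | $\tilde O(nr)$ entries, under (4) |
| Theorem 2 | ReLU | global, exact | $2\le r\le n/\mathrm{polylog}(n)$ |

## III. Proof of Theorem 1

We first give a deterministic sufficient condition for recovery and then verify it.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\circ$ for the entrywise product. The matrix $V_J$ is $V$ with the rows outside $J$ set to zero. Let $S$ be the polar factor of $M_\star$, obtained by replacing its nonzero singular values by one. Let $P_{\mathcal T}$ be the orthogonal projection onto

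$$\mathcal T=\{UF^{\mathsf T}+EV^{\mathsf T}:E,F\in\mathbb R^{n\times r}\}.$$

The following is a form of the standard inexact-certificate argument [4]–[6].

**Proposition 1.** *Let $U,V$ have full column rank. Suppose that $W=(w_{ij})$ and $G$ are supported on $\Omega$, that $|w_{ij}|\le B$ for some $B\ge1$, and that*

$$\sum_{i,j}w_{ij}H_{ij}^2\ge\tfrac12\|H\|_F^2\qquad\text{for all }H\in\mathcal T,\tag{5}$$

$$\|G-S\|\le\tfrac12,\qquad\|P_{\mathcal T}(G-S)\|_F\le\frac1{6\sqrt B}.\tag{6}$$

*Then every solution of (3) satisfies $\|\widehat M-M_\star\|_F\le40\sqrt{nB}\,\varepsilon$.*

*Proof:* Write $H=\widehat M-M_\star=H_1+H_2$ with $H_1=P_{\mathcal T}H$. Since $\|P_\Omega H\|_F\le2\varepsilon$, condition (5) gives

$$\|H_1\|_F\le\sqrt{2B}\,\|P_\Omega H_1\|_F\le\sqrt{2B}\,(2\varepsilon+\|H_2\|_*).\tag{7}$$

Optimality and the subgradient inequality for the nuclear norm give $\langle S,H\rangle+\|H_2\|_*\le0$. By (6) and (7),

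$$\langle S,H\rangle=\langle G,H\rangle+\langle S-G,H_1\rangle+\langle S-G,H_2\rangle\ge-2\varepsilon\|G\|_F-\tfrac14(2\varepsilon+\|H_2\|_*)-\tfrac12\|H_2\|_*.$$

As $\|G\|_F\le\frac32\sqrt n$, we obtain $\|H_2\|_*\le14\sqrt n\,\varepsilon$. Substituting into (7) proves the claim. ∎

**Conventions.** Put

$$\ell=\log n,\qquad\tau=\lceil3\log_2n\rceil,\qquad\delta=\Big(\frac r{np}+\frac1\rho\Big)^{1/2}.$$

We write $x\lesssim y$ for $x\le\ell^Cy$, where $C$ depends on $\alpha$ and $\kappa$ but not on $C_0$. We choose $C_0$ last. By (4), this makes $n$ as large as needed and makes $\delta$ smaller than any prescribed negative power of $\ell$. Also, $p\ge1/n$ gives $|t|\le\sqrt{2\ell}$.

"With high probability" (w.h.p.) means with probability at least $1-n^{-D}$, where the fixed constant $D$ can be made arbitrarily large by adjusting the other constants. We intersect only polynomially many such events.

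The *variables of column $j$* are $v_j$ and $(\xi_{ij})_i$, and those of a row are defined likewise. Every statement below has a transposed version with the same proof.

### A. Weights that cancel the selection bias

Call $U$ *regular* if, for all $i,l$,

$$\|u_i\|^2\le2r,\qquad\|\Sigma u_i\|_\infty\le\rho^{-1/3},\qquad\big|\langle\Sigma u_i,\Sigma u_l\rangle-\mathbf 1_{i=l}\big|\le\rho^{-1/3}.\tag{8}$$

Since $\sum_a\sigma_a^4\le1/\rho$, sub-Gaussian tails and Bernstein's inequality show that the last two left-hand sides are $\lesssim\rho^{-1/2}$ w.h.p. Also $\mathbb P(\|u_i\|^2>2r)\le2e^{-cr}$. Hence $U$ and $V$ are regular w.h.p.

**Lemma 1.** *There is a deterministic function $\psi$, vanishing outside $(t,t+1/\ell)$, such that*

$$w_{ij}=q^{-1}\xi_{ij}\,\psi\big((M_\star)_{ij}\big),\qquad k_{ij}=w_{ij}-1$$

*satisfy $|w_{ij}|\lesssim1/p$ and have the following properties, conditionally on any regular $U$.*

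*(a) For $i\ne l$, both $\|\mathbb E\,k_{ij}v_jv_j^{\mathsf T}\|$ and $\|\mathbb E\,k_{ij}k_{lj}v_jv_j^{\mathsf T}\|$ are $\lesssim\delta^2/r$.*

*(b) $\|\mathbb E\,|k_{ij}|v_jv_j^{\mathsf T}\|\lesssim1$, and hence $\|\mathbb E\,k_{ij}^2v_jv_j^{\mathsf T}\|\lesssim1/p$.*

*(c) For fixed $c_1,\dots,c_n\ge0$, w.h.p. $\sum_ic_i|k_{ij}|\lesssim\sum_ic_i+p^{-1}\max_ic_i$.*

*Proof:* See Appendix A. ∎

Let $W=(w_{ij})$ and $K=(k_{ij})$. Note that $W$ is supported on $\Omega_0$.

**Lemma 2.** *For any fixed $J\subseteq[n]$, w.h.p. for all $i$,*

$$\|V_J^{\mathsf T}V_J-|J|I\|\lesssim\delta n,\qquad\Big\|\sum_{j\in J}k_{ij}v_jv_j^{\mathsf T}\Big\|\lesssim\delta n,\qquad\Big\|\sum_j|k_{ij}|v_jv_j^{\mathsf T}\Big\|\lesssim n.\tag{9}$$

*In particular, the singular values of $U$ and $V$ lie in $[\sqrt n/2,2\sqrt n]$. Moreover, (5) holds w.h.p.*

*Proof:* See Appendix B. ∎

### B. Golfing with fresh rows and columns

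For $E\in\mathbb R^{n\times r}$ and $Z\in\mathbb R^{n\times n}$, define

$$\nu(E)=\frac{\|E\|}{\sqrt n}+\sqrt{\frac\delta r}\,\|E\|_{2,\infty},\qquad N(Z)=\nu(ZV)+\nu(Z^{\mathsf T}U).$$

We have $\nu(EA)\le\nu(E)\|A\|$ for every $r\times r$ matrix $A$. On the events above, $\nu(U_J),\nu(V_J)\le4$ for every $J$, and

$$\|P_{\mathcal T}Z\|_F\le2\sqrt r\,N(Z).\tag{10}$$

**Lemma 3.** *Fix $J\subseteq[n]$. Suppose that $(E,U)$ is independent of the variables of the columns in $J$, and let $D=n^{-1}K\circ(EV_J^{\mathsf T})$. Then w.h.p.*

$$\|D\|+N(D)\lesssim\sqrt\delta\,\nu(E).$$

*Proof:* See Appendix C. ∎

Say that a random matrix $Z$ *avoids* a deterministic pair of index sets $(R,J)$ if it vanishes on the rows in $R$ and the columns in $J$, and is a function of $(u_i,v_j,\xi_{ij})_{i\notin R,\,j\notin J}$.

**Lemma 4.** *Suppose that $Z$ avoids $(R,J)$, where $|R|,|J|\ge n/\ell^2$. Then w.h.p. there is a matrix $C_Z$ supported on $\Omega_0$ with*

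$$\|C_Z\|\lesssim N(Z),\qquad N(Z-C_Z)\le n^{-3}N(Z).$$

*Proof:* Split each of $R$ and $J$ into $\tau$ nearly equal parts. A *column step* uses one part $J'$ of $J$, whose size $m$ satisfies $n/m\lesssim1$. Put $E=ZV$ and $F=Z^{\mathsf T}U$, and set

$$C'=\frac1mW\circ(EV_{J'}^{\mathsf T})=\frac1mEV_{J'}^{\mathsf T}+\frac nmD,\qquad Z'=Z-C',$$

with $D$ as in Lemma 3 for the set $J'$.

Because $Z$ vanishes on the columns in $J$, the matrix $E$ does not involve their variables, so Lemma 3 applies. Because $E$ vanishes on the rows in $R$, the matrix $Z'$ avoids $(R,J\setminus J')$. Using $E^{\mathsf T}U=V^{\mathsf T}F$, we find

$$E':=Z'V=E\Big(I-\frac1mV_{J'}^{\mathsf T}V_{J'}\Big)-\frac nmDV,$$

$$F':=Z'^{\mathsf T}U=F-\frac1mV_{J'}V^{\mathsf T}F-\frac nmD^{\mathsf T}U.$$

Lemmas 2 and 3 therefore give

$$\|C'\|\lesssim\nu(E),\qquad\nu(E')\lesssim\sqrt\delta\,\nu(E),\qquad\nu(F')\lesssim\nu(F)+\sqrt\delta\,\nu(E).$$

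Next apply the transposed step to $Z'$, using one part of $R$. The resulting $Z''$ satisfies

$$\nu(Z''^{\mathsf T}U)\lesssim\sqrt\delta\,\nu(F'),\qquad\nu(Z''V)\lesssim\nu(E')+\sqrt\delta\,\nu(F').$$

Thus $N(Z'')\lesssim\sqrt\delta\,N(Z)$, which gives $N(Z'')\le N(Z)/2$ for large $C_0$. The correction $Z-Z''$ is supported on $\Omega_0$ and has norm $\lesssim N(Z)$. Since $Z''$ avoids the unused parts, we can perform $\tau$ such rounds. Let $C_Z$ be the sum of the corrections. ∎

### C. Construction of the certificate

The polar factor $S$ depends on every row and column, so Lemma 4 does not apply to it directly. Partition $[n]$ into nearly equal blocks $\mathcal B_1,\dots,\mathcal B_\tau$.

**Lemma 5.** *There are random $r\times r$ matrices $X_1,\dots,X_\tau$, where $X_a$ is a function of $(u_i,v_i)_{i\notin\mathcal B_a}$, such that w.h.p.*

$$\max_a\|X_a\|\lesssim\delta,\qquad\Big\|S-\frac1nU\Big(I+\sum_aX_a\Big)V^{\mathsf T}\Big\|\le4n^{-3}.$$

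*Proof:* See Appendix D. ∎

Put $G_0=n^{-1}W\circ(UV^{\mathsf T})$. By Lemma 5,

$$S-G_0=-\frac1nK\circ(UV^{\mathsf T})+\sum_{a=1}^\tau\frac1nUX_aV^{\mathsf T}+Z_*,\qquad\|Z_*\|\le4n^{-3}.\tag{11}$$

Split the first term into four pieces by halving the rows and the columns. Each piece $Z$ avoids the complementary halves. Lemma 3, with $E$ equal to $U$ restricted to one half, gives $\|Z\|+N(Z)\lesssim\sqrt\delta$.

For the term containing $X_a$, halve $\mathcal B_a$ into $\mathcal B'$ and $\mathcal B''$. Split both the rows and the columns into $\mathcal B'$ and $[n]\setminus\mathcal B'$. The first of these sets misses $\mathcal B''$ and the second misses $\mathcal B'$. Since $X_a$ does not involve $\mathcal B_a$, each of the four pieces avoids a pair $(R,J)$ with $R,J\in\{\mathcal B',\mathcal B''\}$. These sets have size at least $n/\ell^2$. Each piece has the form $Z=n^{-1}U_AX_aV_{A'}^{\mathsf T}$, so $\|Z\|+N(Z)\lesssim\|X_a\|\lesssim\delta$.

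Apply Lemma 4 to all $4\tau+4$ pieces, and set $G=G_0+\sum_ZC_Z$. This matrix is supported on $\Omega_0$, and

$$S-G=\sum_Z(Z-C_Z)+Z_*.$$

By (10),

$$\|S-G\|\lesssim\sqrt\delta,\qquad\|P_{\mathcal T}(S-G)\|_F\lesssim\sqrt r\,n^{-3}.$$

Lemma 1 lets us take $B\lesssim1/p\le n$. Hence (6) holds for large $C_0$, and (5) holds by Lemma 2. The same $W$ and $G$ serve for every $\Omega\supseteq\Omega_0$ and every $Y$. Proposition 1 completes the proof of Theorem 1. ∎

## IV. Proof of Theorem 2

Taking $C_2$ large forces $n$ to be large. For $r\ge n^{1/20}$, apply Theorem 1 with $\alpha=1$, $t=0$, and $q=1$. For the remaining ranks, write $\hat u_i=u_i/\|u_i\|$ and $\hat v_j=v_j/\|v_j\|$. These directions are uniform on the sphere and independent of the lengths. In this section, $c$ and $C$ denote absolute constants.

### A. Ranks between $r_0$ and $n^{1/20}$

The variable $\zeta=\sqrt r\langle\hat u_i,\hat v_j\rangle$ has a density $f_r\ge c$ on $[0,1]$, and its first seven moments are bounded uniformly in $r$. Choose smooth functions $\chi_0,\dots,\chi_7$ supported in $(0,1)$ with $\int\chi_a(x)x^b\,dx=\mathbf 1_{a=b}$ for $0\le a,b\le7$. Put

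$$\psi=f_r^{-1}\sum_{a=0}^7\mathbb E[\zeta^a]\chi_a,\qquad k(x,y)=\psi(\sqrt r\langle x,y\rangle)-1.$$

Then $|\psi|\le C$, and $\mathbb E[(\psi(\zeta)-1)P(\zeta)]=0$ for every polynomial $P$ of degree at most seven. We use $k_{ij}=k(\hat u_i,\hat v_j)$ and $w_{ij}=1+k_{ij}$. These weights are bounded by $C$ and supported on the positive entries.

By the Funk–Hecke formula, the kernel $k$ acts as a scalar $\lambda_a$ on the spherical harmonics of degree $a$, and $\lambda_a=0$ for $a\le7$. Let $d_a$ be the dimension of that space. We have $\sum_ad_a\lambda_a^2=\mathbb Ek^2\le C$, and $d_a\ge cr^8$ for $a\ge8$. Hence $g(x,x')=\mathbb E_y[k(x,y)k(x',y)]$ satisfies

$$|g|\le C,\qquad\mathbb E_{x'}g(x,x')^2=\sum_ad_a\lambda_a^4\le Cr^{-8}.$$

Let $\widetilde K_{ij}=\|u_i\|k_{ij}\|v_j\|$ and $g_{il}=g(\hat u_i,\hat u_l)$. By the scalar Bernstein inequality, w.h.p. $\|U\|_F^2\le2nr$ and, for all indices,

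$$\Big|\sum_j\|v_j\|^2k_{ij}k_{lj}-nrg_{il}\Big|\lesssim r\sqrt n,\qquad\sum_l\|u_l\|^2g_{il}^2\le Cnr^{-7}+\ell^Cr\sqrt n.$$

It follows that

$$\|\widetilde K\|^2\le\|\widetilde K\widetilde K^{\mathsf T}\|_F\le Cn^2r^2\big(r^{-4}+\ell^Cn^{-1/4}\big)\le Cn^2r^{-2}.$$

Thus, for any vectors $x_i,y_j$ in a Euclidean space,

$$\Big|\sum_{i,j}\widetilde K_{ij}\langle x_i,y_j\rangle\Big|\le\frac{Cn}r\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}.\tag{12}$$

W.h.p. the singular values of $U$ and $V$ are at least $\sqrt n/2$, so $S=UQV^{\mathsf T}/n$ with $\|Q\|\le4$. Take $G=W\circ S$. Since $(G-S)_{ij}=\widetilde K_{ij}\langle\hat u_i,Q\hat v_j\rangle/n$, inequality (12) gives $\|G-S\|\le C/r$. Hence $\|P_{\mathcal T}(G-S)\|_F\le C/\sqrt r$, and (6) holds for $r\ge r_0$.

To check (5), use the expansion (18) in Appendix B. Because $k$ annihilates quadratic polynomials, $\mathbb E[k_{ij}v_jv_j^{\mathsf T}\mid u_i]=0$. Entrywise concentration then gives $\|\sum_jk_{ij}v_jv_j^{\mathsf T}\|\lesssim r\sqrt n$, and likewise for the transposed sums. The cross term is bounded by (12) with $x_i=\hat u_i\otimes e_i$ and $y_j=f_j\otimes\hat v_j$, where $e_i,f_j$ are the rows in (18). Therefore $|\sum k_{ij}H_{ij}^2|\le(C/r)\|H\|_F^2$ on $\mathcal T$, and Proposition 1 applies.

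### B. Ranks between $2$ and $r_0$

Almost surely, any $r$ rows of $U$ are linearly independent, and the same holds for $V$. With probability at least $1-Ce^{-cn}$, every spherical cap of angular radius $\pi/16$ contains at least $r$ of the $\hat u_i$ and at least $r$ of the $\hat v_j$.

We use trilateration. Choose $r$ columns and declare their factor vectors to be the coordinate basis. Whenever a row has $r$ revealed entries in solved columns, solve the linear system for its factor vector in the dual basis. Treat the columns in the same way. Every vector so computed is correct in these bases.

Suppose that the initial columns lie in a cap of radius $\pi/16$ with center $o$. All rows at angle less than $\pi/4$ from $o$ are then solved. Suppose that all rows at angle less than $\theta$ are solved, where $\theta\ge\pi/4$, and consider a column at angle less than $\theta+\pi/4$. Move from its direction toward $o$ by $5\pi/16$, stopping if $o$ is reached. The cap of radius $\pi/16$ about the resulting point contains $r$ solved rows, each at angle at most $3\pi/8$ from the column. Hence the column is solved.

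Alternating between rows and columns covers the sphere. Trying all of the at most $n^{r_0}$ initial choices therefore recovers $M_\star$ in polynomial time. ∎

## V. Discussion

When the stable rank is large, selection by value costs nuclear norm minimization only a polylogarithmic factor. The signed weights that explain this appear only in the analysis, so the selection rule never has to be estimated.

The logarithmic exponents are large and have not been optimized, so the theorems do not predict performance at moderate sizes. We do not know whether the condition $\rho\ge r^\alpha$ can be removed, or whether (3) succeeds under ReLU sampling up to rank $cn$. The proof also relies on centered factors with independent coordinates. A deterministic condition to replace this assumption would be of interest.

## Appendix

We use the following consequence of the matrix Bernstein inequality [14]. If $A_j$ are independent symmetric matrices of dimension at most $n^2$ with $\|A_j\|\le b$, then w.h.p.

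$$\Big\|\sum_j(A_j-\mathbb EA_j)\Big\|\lesssim\Big\|\sum_j\mathbb EA_j^2\Big\|^{1/2}+b.\tag{13}$$

If the $A_j$ are also positive semidefinite, then $A_j^2\preceq bA_j$, and so

$$\Big\|\sum_jA_j\Big\|\lesssim\Big\|\sum_j\mathbb EA_j\Big\|+b.\tag{14}$$

Inequality (14) remains valid when $\|A_j\|\le b$ holds only w.h.p. Indeed, we can apply it to $A_j\mathbf 1_{\|A_j\|\le b}$, whose expectation is dominated by $\mathbb EA_j$.

### A. Proof of Lemma 1

*Construction.* Let $L=\lceil11+9/\alpha\rceil$. Choose $\chi_0,\dots,\chi_{L-1}\in C_c^\infty(0,1)$ with $\int\chi_a(x)x^b\,dx=\mathbf 1_{a=b}$ for $0\le a,b<L$. They exist because the monomials are linearly independent on $(0,1)$. Let $\zeta$ be standard normal with density $\varphi$, and define

$$\psi(s)=\frac\ell{\varphi(s)}\sum_{a<L}\mathbb E\big[\ell^a(\zeta-t)^a\big]\,\chi_a\big(\ell(s-t)\big).$$

Testing against the powers of $\ell(s-t)$ shows that $\mathbb E[\psi(\zeta)P(\zeta)]=\mathbb EP(\zeta)$ for every polynomial $P$ of degree less than $L$.

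Since $1/\varphi(s)=\sqrt{2\pi}\,e^{ts-t^2/2}e^{(s-t)^2/2}$, we can write $\psi(s)=e^{ts-t^2/2}\beta(s)$. Here $\beta$ is supported in $(t,t+1/\ell)$, and its derivatives of order at most $L+2$ are $\lesssim1$. In particular,

$$|\psi(s)|\lesssim\min\{e^{t^2/2},\,e^{ts-t^2/2}\},\tag{15}$$

which gives $|w_{ij}|\lesssim1/p$. By Fourier inversion, with $z=t+\mathrm i\omega$,

$$\psi(s)=e^{-t^2/2}\int\hat\beta(\omega)e^{zs}\,d\omega,\qquad\int|\hat\beta(\omega)|(1+|z|)^L\,d\omega\lesssim1.$$

The Hermite polynomials satisfy $\mathbb E[e^{z\zeta}\mathrm{He}_a(\zeta)]=z^ae^{z^2/2}$. Therefore, for $0\le a<L$,

$$e^{-t^2/2}\int\hat\beta(\omega)z^ae^{z^2/2}\,d\omega=\mathbb E[\psi(\zeta)\mathrm{He}_a(\zeta)]=\mathbf 1_{a=0}.\tag{16}$$

*Exponential moments.* Fix a regular $U$ and a column $j$. Put $v=v_j$ and $s_i=\langle\Sigma u_i,v\rangle$. On a complex disc whose radius depends only on $\kappa$, the cumulant generating function $\gamma_a$ of the $a$th coordinate of $v$ satisfies

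$$\gamma_a(x)=x^2/2+O(|x|^3),\qquad\gamma_a'(x)=O(|x|),\qquad\gamma_a''(x)=O(1).$$

Let $A\subseteq[n]$ have $h$ elements, and let $z\in\mathbb C^A$ satisfy $y:=h\|z\|_\infty\le\rho^{1/9}$. Put $\theta=\sum_{i\in A}z_i\Sigma u_i$. By (8),

$$\|\theta\|_\infty\le y\rho^{-1/3},\qquad\|\theta\|^2\le2y^2,\qquad\sum_a|\theta_a|^3\le2,\qquad\Big|\sum_a\theta_a^2-\sum_iz_i^2\Big|\le1.$$

Hence $\sum_a\gamma_a(\theta_a)=\frac12\sum_iz_i^2+O(1)$. The matrix $\mathbb E[e^{\theta^{\mathsf T}v}vv^{\mathsf T}]$ is the Hessian of $\exp\sum_a\gamma_a(\theta_a)$. It follows that

$$\big|\mathbb Ee^{\sum z_is_i}\big|\le C\big|e^{\sum z_i^2/2}\big|,\qquad\big\|\mathbb E\,e^{\sum z_is_i}vv^{\mathsf T}\big\|\le C(1+y^2)\big|e^{\sum z_i^2/2}\big|.\tag{17}$$

Taking $h=1$ and $z=t$, and using (15), proves (b).

*Proof of (a).* Let $h\in\{1,2\}$ and $\varrho=\rho^{1/9}/2$. Consider the entire matrix-valued function

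$$\mathcal H(z)=e^{-\sum z_i^2/2}\,\mathbb E\,e^{\sum z_is_i}vv^{\mathsf T}.$$

We have $\mathcal H(0)=I$, and $\|\mathcal H(z)\|\le C\varrho^2$ when $\|z\|_\infty\le\varrho$. By Cauchy's estimate, its homogeneous part of degree $a$ has norm at most $C\varrho^2(\|z\|_\infty/\varrho)^a$. Let $\mathcal P$ be the sum of the parts of degree less than $L$. We claim that, whenever $\mathrm{Re}\,z_i=t$ for all $i$,

$$\big\|e^{\sum z_i^2/2}(\mathcal H-\mathcal P)(z)\big\|\le C_L\,e^{ht^2/2}\varrho^{2-L}\|z\|_\infty^L.$$

For $\|z\|_\infty\le\varrho/2$, this follows by summing the Taylor tail. For larger $z$, the bounds on the homogeneous parts handle $\mathcal P$. The term containing $\mathcal H$ has norm at most $\|\mathbb E\,e^{t\sum s_i}vv^{\mathsf T}\|\le C\varrho^2e^{ht^2/2}$ by (17). This proves the claim.

Now integrate against $e^{-ht^2/2}\prod_i\hat\beta(\omega_i)\,d\omega_i$. By (16), the polynomial $\mathcal P$ contributes exactly $\mathcal P(0)=I$. Since $r\le\rho^{1/\alpha}$, we obtain

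$$\Big\|\mathbb E\prod_{i\in A}\psi(s_i)\,vv^{\mathsf T}-I\Big\|\lesssim\rho^{-(L-2)/9}\le\frac1{r\rho}\le\frac{\delta^2}r.$$

The independent factors $\xi_{ij}/q$ have mean one, so the same bound holds with $w_{ij}$ in place of $\psi(s_i)$. Expanding $k_{ij}=w_{ij}-1$ proves (a).

*Proof of (c).* By (15) and (17), there are $b_1\lesssim1$ and $b_2\lesssim1/p$ such that $|w_{ij}|\le b_2$ and $\mathbb E\prod_{i\in A}|w_{ij}|\le b_1^{|A|}$ whenever $|A|\le\ell^2$. For integers $h\le\ell^2$, this implies

$$\mathbb E\Big(\sum_ic_i|w_{ij}|\Big)^h\le\Big(b_1\sum_ic_i+hb_2\max_ic_i\Big)^h.$$

To see this, expand the power into sequences of indices. The first occurrence of an index $i$ contributes $b_1c_i$. A repeated occurrence contributes at most $b_2\max_ic_i$, and its index can be chosen in at most $h$ ways. Markov's inequality, with $h$ a large constant multiple of $\ell$, proves (c). ∎

### B. Proof of Lemma 2

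Condition on a regular $U$, and truncate each summand to the event $\|v_j\|^2\le2r$. This event fails with probability at most $2e^{-cr}$, and $r\ge\ell^{C_0}$. Thus the truncation is inactive w.h.p. and changes each expectation by at most $n^{-10}$.

The truncated summands $k_{ij}v_jv_j^{\mathsf T}$ have norm $\lesssim r/p$. By Lemma 1(b), their second moments also have norm $\lesssim r/p$. Lemma 1(a) and (13) bound their sum by

$$\lesssim n\delta^2/r+\sqrt{nr/p}+r/p\lesssim\delta n.$$

The first bound in (9) follows in the same way. The third follows from (14) and Lemma 1(b).

Every $H\in\mathcal T$ can be written as $H=UF^{\mathsf T}+EV^{\mathsf T}$ with $U^{\mathsf T}E=0$. The two parts are then orthogonal, so $\|H\|_F^2\ge\frac n4(\|E\|_F^2+\|F\|_F^2)$. With $e_i,f_j$ denoting the rows of $E,F$,

$$\sum_{i,j}k_{ij}H_{ij}^2=\sum_jf_j^{\mathsf T}\Big(\sum_ik_{ij}u_iu_i^{\mathsf T}\Big)f_j+\sum_ie_i^{\mathsf T}\Big(\sum_jk_{ij}v_jv_j^{\mathsf T}\Big)e_i+2\sum_{i,j}e_i^{\mathsf T}\big(k_{ij}v_ju_i^{\mathsf T}\big)f_j.\tag{18}$$

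By (9), the first two terms are $\lesssim\delta\|H\|_F^2$ in absolute value.

For the last term, let $\Phi$ be the $nr\times nr$ matrix with blocks $k_{ij}v_ju_i^{\mathsf T}$. Its block columns $\Phi_j$ are independent given $U$. By the transposed form of (9), w.h.p.

$$\|\Phi_j\|^2=\|v_j\|^2\Big\|\sum_ik_{ij}^2u_iu_i^{\mathsf T}\Big\|\lesssim nr/p.$$

The $(i,l)$ block of $\mathbb E[\Phi_j\Phi_j^{\mathsf T}\mid U]$ is $\langle u_i,u_l\rangle\,\mathbb E[k_{ij}k_{lj}v_jv_j^{\mathsf T}\mid U]$. Its norm is $\lesssim r/p$ for $i=l$ and $\lesssim\delta^2$ otherwise. Hence (14) gives

$$\|\Phi\|^2\lesssim n(r/p+n\delta^2)+nr/p\lesssim n^2\delta^2.$$

Thus $|\sum k_{ij}H_{ij}^2|\lesssim\delta\|H\|_F^2$ on $\mathcal T$, which implies (5). ∎

### C. Proof of Lemma 3

Condition on $(E,U)$ with $U$ regular. Let $e_i$ be the rows of $E$ and put $b=\|E\|_{2,\infty}$. The columns $d_j=n^{-1}(k_{ij}\langle e_i,v_j\rangle)_i$ of $D$, for $j\in J$, are independent. W.h.p. $|\langle e_i,v_j\rangle|\lesssim\|e_i\|$ for all $i$ and all $j\in J$. Lemma 1(c) therefore gives

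$$\sum_i|k_{ij}|\langle e_i,v_j\rangle^2\lesssim\|E\|_F^2+b^2/p.\tag{19}$$

In particular, $\|d_j\|^2\lesssim b^2/(np)\le b^2\delta^2/r$.

By Lemma 1, the diagonal entries of $\sum_j\mathbb E\,d_jd_j^{\mathsf T}$ are $\lesssim b^2/(np)$. Its off-diagonal entries are $\lesssim b^2\delta^2/(nr)$ in absolute value. Thus (14) yields $\|D\|\lesssim\delta b/\sqrt r$.

The $i$th row of $DV$ is $n^{-1}\big(\sum_{j\in J}k_{ij}v_jv_j^{\mathsf T}\big)e_i$, so (9) gives $\|DV\|_{2,\infty}\lesssim\delta b$.

Finally, the Cauchy–Schwarz inequality, (9), and (19) give

$$\|U^{\mathsf T}d_j\|\le\frac1n\Big\|\sum_i|k_{ij}|u_iu_i^{\mathsf T}\Big\|^{1/2}\Big(\sum_i|k_{ij}|\langle e_i,v_j\rangle^2\Big)^{1/2}\lesssim\sqrt{\frac rn}\,\|E\|+\delta b.$$

The lemma follows from these three estimates, together with $b\le\sqrt{r/\delta}\,\nu(E)$, $\|E\|\le\sqrt n\,\nu(E)$, and $\|U\|,\|V\|\le2\sqrt n$. ∎

### D. Proof of Lemma 5

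*A Schur multiplier.* Let $\Gamma_{ab}=\sigma_b/(\sigma_a+\sigma_b)$. We use the known bound

$$\|\Gamma\circ A\|\le\mu\|A\|,\qquad1\le\mu=O(\log(2r)),$$

valid for all complex $A$ and all $\Sigma$ (cf. [15]). To verify it, note that $\Pi_{ab}=\min(\sigma_a,\sigma_b)/(\sigma_a+\sigma_b)$ is the entrywise product of two positive semidefinite matrices and has diagonal $1/2$. Hence $\|\Pi\circ A\|\le\|A\|/2$. We have $\Gamma_{ab}=\Pi_{ab}$ for $b\ge a$, and $\Gamma_{ab}=1-\Pi_{ab}$ otherwise. Triangular truncation has norm $O(\log(2r))$ [16], which gives the bound.

*A fixed-point equation.* Let $\Delta,\Delta'$ be complex symmetric matrices of norm at most $\eta$, where $\mu^2\eta$ is below a small absolute constant. For $X\in\mathbb C^{r\times r}$, put

$$A_1=(I+\Delta)^{-1}-I-XX^{\mathsf T}-(I+X)\Delta'(I+X)^{\mathsf T},\qquad A_2=\Delta(I+X).$$

On the ball $\|X\|\le20\mu\eta$, we have $\|A_1\|\le7\eta$ and $\|A_2\|\le2\eta$. Thus the map

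$$X\mapsto\Gamma\circ(A_1+A_2+A_2^{\mathsf T})-A_2$$

sends this ball into itself, with Lipschitz constant $O(\mu^2\eta)\le1/2$. Its fixed point $\mathcal X(\Delta,\Delta')$ is a uniform limit of holomorphic iterates. It is therefore holomorphic, and it is real for real arguments. We set $\mathcal X=0$ when either argument has norm exceeding $\eta$.

Suppose that $\Delta=U^{\mathsf T}U/n-I$ and $\Delta'=V^{\mathsf T}V/n-I$ have norm at most $\eta$, and let $X=\mathcal X(\Delta,\Delta')$. We claim that $S':=U(I+X)V^{\mathsf T}/n$ equals $S$.

Put $A_3=X+A_2=\Gamma\circ(A_1+A_2+A_2^{\mathsf T})$. Since $\Gamma_{ab}+\Gamma_{ba}=1$, we have $X+X^{\mathsf T}=A_1$. Equivalently,

$$(I+X)(I+\Delta')(I+X)^{\mathsf T}=(I+\Delta)^{-1}.$$

Hence $S'S'^{\mathsf T}$ is the orthogonal projection onto the column space of $U$.

Since $\sigma_a\Gamma_{ab}$ is symmetric in $a,b$, the matrix $\Sigma A_3$ is symmetric. Also $\|A_3\|<1$, so $\Sigma(I+sA_3)$ is symmetric and invertible for all $s\in[0,1]$. By continuity it is positive definite. Therefore

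$$M_\star^{\mathsf T}S'=V\Sigma(I+A_3)V^{\mathsf T}\succeq0.$$

Uniqueness of the polar decomposition proves the claim.

*Leaving out one block.* Put $\Delta_a=(U_{\mathcal B_a}^{\mathsf T}U_{\mathcal B_a}-|\mathcal B_a|I)/n$, and define $\Delta'_a$ from $V$ in the same way. By Lemma 2, we can choose a deterministic $\eta\lesssim\delta$ such that w.h.p. all these matrices have norm at most $\eta/(4\tau)$. On this event,

$$\mathcal F(z)=\mathcal X\Big(\sum_az_a\Delta_a,\ \sum_az_a\Delta'_a\Big)$$

is holomorphic on the polydisc $\|z\|_\infty<4$, and its norm there is at most $20\mu\eta\le1$.

Let $\nabla_a$ take the difference between the values at $z_a=1$ and $z_a=0$. By the Schwarz lemma, applying $\nabla_a$ at least halves the supremum norm on the polydisc. Let $X_a$ be the value of $\nabla_1\cdots\nabla_{a-1}\mathcal F$ at $z_a=0$ and $z_{a+1}=\dots=z_\tau=1$.

This is a signed sum of values of $\mathcal F$ at points with $z_a=0$, so it does not involve $\mathcal B_a$. Moreover, $\|X_a\|\le20\mu\eta\lesssim\delta$. Telescoping gives

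$$\mathcal F(1,\dots,1)=\sum_{a=1}^\tau X_a+\nabla_1\cdots\nabla_\tau\mathcal F.$$

The last term has norm at most $2^{-\tau}\le n^{-3}$. Since $\|U\|\|V\|\le4n$, the lemma follows. ∎

### E. Proof of Corollary 1

Take $q=1$, and choose $t\ge0$ so that $p=e^{-t^2/2}=r\ell^{C_0}/n$. This is possible when $C_1\ge C_0$, because $m\le n^2$.

The function $p^{-1}\mathbf 1_{s\ge t}$ satisfies (15), which is the only property of $\psi$ used in the proof of Lemma 1(c). Applying that proof with all $c_i=1$ shows that w.h.p. each column has $\lesssim np$ entries that are at least $t$. For $C_1$ sufficiently larger than $C_0$, there are at most $m$ such entries in total. The $m$ largest entries then include $\Omega_0$, and Theorem 1 applies. ∎
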